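\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sd}{\mathbin{\Delta}}
\newcommand{\Xord}[1]{X_{\mathrm{ord}}^{#1}}
\newcommand{\Pord}[1]{P_{\mathrm{ord}}^{#1}}
\newcommand{\Peven}[1]{P_{\mathrm{even}}^{#1}}
\newcommand{\Podd}[1]{P_{\mathrm{odd}}^{#1}}

\title{A Short Proof for Ordered Parity Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Ordered parity polytopes arise when bounded integer variables with an even sum
  are written as sums of sorted binary variables.
  Ermel and Walter determined their outer description by an induction
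  that starts from Jeroslow's theorem on the ordinary parity polytope and repeatedly glues and projects polytopes.
  We give a direct proof that needs none of these tools:
  if a linear function separates a point of the ordering relaxation from the polytope,
  then any vertex of the relaxation that minimizes this function identifies a violated inequality.
  Jeroslow's theorem is obtained as a special case.
  The same argument covers odd parities and shows that the description is totally dual integral.
\end{abstract}

\section{Introduction}
\label{SectionIntroduction}

One way to \emph{binarize} an integer variable $z \in \{0,1,\dotsc,n\}$ is to write it as a sum of
binary variables $y_1,\dotsc,y_n$ subject to
\begin{gather}
  \label{InequalityOrder}
  1 \geq y_1 \geq \dotsb \geq y_n \geq 0 .
\end{gather}
Ermel and Walter~\cite{ErmelW20} studied parity constraints on variables encoded in this way, and we adopt their notation.
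The binary solutions of~\eqref{InequalityOrder} form the set $\Xord{n} = \{a_0,\dotsc,a_n\}$,
where $a_\ell$ consists of $\ell$ ones followed by zeros.
With the convention $y_0 := 1$ and $y_{n+1} := 0$, every $y \in \R^n$ is the affine combination
\begin{gather}
  \label{EquationTelescope}
  y = \sum_{\ell=0}^n (y_\ell - y_{\ell+1})\, a_\ell ,
\end{gather}
so $\Pord{n} := \conv(\Xord{n})$ is the set of all real solutions of~\eqref{InequalityOrder}.

Given a vector $r \in \N^k$ of positive integers, let
\begin{gather*}
  X := \Xord{r_1} \times \dotsb \times \Xord{r_k}
  \qquad\text{and}\qquad
  P := \Pord{r_1} \times \dotsb \times \Pord{r_k} = \conv(X) .
\end{gather*}
We write points as $x = (x^{(1)},\dotsc,x^{(k)})$ and refer to $x^{(i)}$, for $i \in [k] := \{1,\dotsc,k\}$, as the $i$-th \emph{group} of $x$.
A vector in $X$ is \emph{even} or \emph{odd} according to its total number of ones.
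Our subject is the \emph{ordered even parity polytope}
\begin{gather*}
  \Peven{r} := \conv\{ v \in X \mid v \text{ is even} \} .
\end{gather*}
Its outer description is due to Jeroslow~\cite{Jeroslow75} for $r = (1,\dotsc,1)$,
and it is the main theorem of~\cite{ErmelW20} for general $r$.
The proof in~\cite{ErmelW20} reduces the general case to Jeroslow's theorem.

In this note we prove both results at once, using only that a point outside a polytope can be strictly separated from it by a hyperplane.
Two classical ideas enter.
The first is to certify a description by bounding an arbitrary linear objective, as Edmonds did for matchings~\cite{Edmonds65}.
The second is to optimize without the parity constraint and then repair the parity in a single place,
which for $r = (1,\dotsc,1)$ is Wagner's decoding rule (see Silverman and Balser~\cite{SilvermanB54}).
In that special case their combination may well be folklore.
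We are not aware of an earlier proof of this kind for ordered parity polytopes.

\paragraph{Outline.}
Section~\ref{SectionOuterDescription} contains the complete proof, followed by a comparison with other approaches.
The remaining sections record two by-products:
the description for odd parities in Section~\ref{SectionOddParities}
and total dual integrality in Section~\ref{SectionDual}.

\section{Outer Description}
\label{SectionOuterDescription}

As in~\cite{ErmelW20}, we detect the parity of a group by the alternating sum $f(y) := y_1 - y_2 + y_3 - \dotsb$ of its entries:
$f(a_\ell)$ equals $0$ for even $\ell$ and $1$ for odd $\ell$.
For $v \in X$ let $O(v) := \{ i \in [k] \mid f(v^{(i)}) = 1 \}$ be the index set of its odd groups,
so that $v$ is even if and only if $|O(v)|$ is even.
For $F \subseteq [k]$ consider the affine function
\begin{gather*}
  g_F(x) := \sum_{i \in [k] \setminus F} f(x^{(i)}) + \sum_{i \in F} \bigl(1 - f(x^{(i)})\bigr) .
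\end{gather*}
At a vector $v \in X$, the summand with index $i$ is $1$ if $i$ lies in exactly one of the sets $F$ and $O(v)$, and $0$ otherwise.
In terms of the symmetric difference,
\begin{gather}
  \label{EquationCount}
  g_F(v) = |F \sd O(v)| \qquad\text{for all } v \in X .
\end{gather}

\begin{theorem}[Ermel and Walter, Theorem~1 in~\cite{ErmelW20}]
  \label{TheoremEven}
  For every $r \in \N^k$,
  \begin{gather*}
    \Peven{r} = \{ x \in P \mid g_F(x) \geq 1 \text{ for all $F \subseteq [k]$ with $|F|$ odd} \} .
  \end{gather*}
\end{theorem}

\begin{proof}
  If $v \in X$ is even and $|F|$ is odd, then $O(v) \neq F$, and hence $g_F(v) \geq 1$ by~\eqref{EquationCount}.
  This proves ``$\subseteq$''.

  For ``$\supseteq$'', let $x \in P \setminus \Peven{r}$. We exhibit an inequality that $x$ violates.
  Choose a vector $c$ and a number $\beta$ with
  \begin{gather*}
    c^\top x < \beta \leq c^\top w \qquad\text{for all even } w \in X ,
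  \end{gather*}
  and let $u$ minimize $c^\top u$ over all of $X$.
  Since $x \in \conv(X)$, we have $c^\top u \leq c^\top x < \beta$.
  Thus $\delta := \beta - c^\top u$ is positive and $u$ is odd, that is, $F := O(u)$ has odd cardinality.

  Consider any $v \in X$, and let $w_i \in X$ arise from $u$ by replacing its $i$-th group by that of $v$.
  For every $i \in [k]$ we have $c^\top (w_i - u) \geq 0$ by the choice of $u$.
  For $i \in F \sd O(v)$ the replacement changes the parity, so $w_i$ is even and $c^\top (w_i - u) \geq \delta$.
  Summing over $i$ and using~\eqref{EquationCount} gives
  \begin{gather*}
    c^\top (v - u) = \sum_{i=1}^k c^\top (w_i - u) \geq \delta\, |F \sd O(v)| = \delta\, g_F(v) .
  \end{gather*}
  The first and the last expression are affine in $v$, so the inequality between them extends from $X$ to $x \in \conv(X)$.
  Therefore
  \begin{gather*}
    \delta\, g_F(x) \leq c^\top (x - u) < \beta - c^\top u = \delta ,
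  \end{gather*}
  which means $g_F(x) < 1$.
\end{proof}

\paragraph{Comparison with Other Approaches.}
Ermel and Walter argue by induction on the number of groups of length at least two.
Their base case is Jeroslow's theorem, which they cite.
Each step introduces an auxiliary variable, applies a lemma on glueing two polytopes along a coordinate, and projects the variable out again.
Margot's theory of projected faces allows one to attach all groups simultaneously
(see Theorem~5 and Lemma~6 in Conforti and Pashkovich~\cite{ConfortiP16}).
This removes the induction, but it needs a more general glueing result and still depends on Jeroslow's theorem.

The closest argument known to us is due to Angulo, Ahmed, Dey and Kaibel (Proposition~7 in~\cite{AnguloADK15}),
who generalize Lee's result on cropped cubes~\cite{Lee03}.
They show that vertex sets of a polytope with no edges between them can be removed independently of each other.
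They too fix a linear objective, and then use that the vertices beyond a given objective value induce a connected graph.
Their Corollary~8 on pairwise nonadjacent simple vertices yields Jeroslow's theorem.
It does not apply to general $r$, since odd vertices of $P$ may be adjacent, e.g., $(0,0,1)$ and $(1,1,1)$ for $r = (2,1)$.
One can instead apply their proposition to the classes $\{ v \in X \mid O(v) = F \}$.
Besides the connectivity argument, this requires the graph of $P$
and a separate proof that removing one class amounts to adding the single inequality $g_F(x) \geq 1$.

In the proof above, the identity $v - u = \sum_i (w_i - u)$ takes the place of all these steps,
and the lengths of the groups play no role.

\section{Odd Parities}
\label{SectionOddParities}

Let $\Podd{r}$ be the convex hull of the odd vectors in $X$.
Its description is derived in~\cite{ErmelW20} by projecting a face of a larger even polytope.
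As remarked there, one may also interchange the two parities, and for our proof this is immediate.

\begin{corollary}[Corollary~3 in~\cite{ErmelW20}]
  For every $r \in \N^k$,
  \begin{gather*}
    \Podd{r} = \{ x \in P \mid g_F(x) \geq 1 \text{ for all $F \subseteq [k]$ with $|F|$ even} \} .
  \end{gather*}
\end{corollary}

\begin{proof}
  The proof of Theorem~\ref{TheoremEven} uses two facts about parity:
  a vector $v \in X$ has the parity of $|O(v)|$, and changing the parity of one group changes that of the vector.
  Both are symmetric in ``even'' and ``odd'', so the proof remains valid when these words are swapped throughout.
\end{proof}

\section{Total Dual Integrality}
\label{SectionDual}

The proof of Theorem~\ref{TheoremEven} also provides explicit dual solutions.
Recall that a system of linear inequalities is \emph{totally dual integral} if, for every integral objective with a finite optimum,
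the dual linear program has an integral optimal solution.

\begin{corollary}
  The system consisting of Inequalities~\eqref{InequalityOrder} for every group
  and of $g_F(x) \geq 1$ for all $F \subseteq [k]$ with $|F|$ odd is totally dual integral.
  Moreover, the integral dual optimum can be chosen to use at most one of the latter inequalities.
\end{corollary}

\begin{proof}
  Let $c$ be integral and let $\beta$ be the minimum of $c^\top w$ over the even $w \in X$.
  As before, let $u$ minimize $c^\top u$ over $X$, and set $F := O(u)$ and $\delta := \beta - c^\top u$.
  Then $\delta$ is a nonnegative integer, and $|F|$ is odd if $\delta > 0$.
  For $i \in [k]$ define an affine function on $\R^{r_i}$ by
  \begin{gather*}
    h_i(y) := (c^{(i)})^\top (y - u^{(i)}) - \delta \cdot
    \begin{cases}
      f(y)     & \text{if } i \notin F, \\
      1 - f(y) & \text{if } i \in F.
    \end{cases}
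  \end{gather*}
  Its values on $\Xord{r_i}$ are integers, and they are nonnegative:
  for $\delta = 0$ this follows from the choice of $u$,
  and for $\delta > 0$ it restates the two bounds on $c^\top (w_i - u)$ from the proof of Theorem~\ref{TheoremEven}.
  We have $\sum_{i=1}^k h_i(x^{(i)}) = c^\top (x - u) - \delta\, g_F(x)$ for all $x$.
  Expanding each $x^{(i)}$ according to~\eqref{EquationTelescope} turns this into the identity
  \begin{gather*}
    c^\top x - \beta = \delta \bigl( g_F(x) - 1 \bigr)
      + \sum_{i=1}^k \sum_{\ell=0}^{r_i} h_i(a_\ell) \bigl( x^{(i)}_\ell - x^{(i)}_{\ell+1} \bigr) .
  \end{gather*}
  It expresses $c^\top x \geq \beta$ as a nonnegative integer combination of inequalities of the system.
  Since the value $\beta$ is attained by a feasible point, these multipliers form an optimal dual solution.
\end{proof}

\end{document}
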